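# Sharp Global Convergence Rates for the Penalty-Based Gauss-Newton Algorithm with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mezghani, Tran-Dinh, Necoara and Papavasiliou proved that the Gauss-Newton algorithm for an exact penalty function on a compact convex set reduces the squared norm of the gradient mapping to $O(1/K)$ within $K$ iterations. We show that the initial optimality gap in their bound can be replaced by the measure of a neighborhood of the almost critical values. This gives faster rates for the same algorithm. Suppose that the convex part of the problem is semialgebraic, there are $d$ variables, and the $n$ equality constraints are of class $C^r$. Then the rate is $O(K^{-2(r-1)/(r+s-2)})$ for $r>s$, where $s=d$ in general and $s=d-n$ for regular problems. This exponent is sharp, and the exponent of the original bound cannot be improved when $r\le s$. For semialgebraic data of given format, and for optimal power flow on networks of given size, the rate is $O(1/K^2)$. In these cases the length of the trajectory is bounded by a multiple of the diameter that does not depend on the coefficients, the starting point or the penalty parameter. As a consequence, doubling the penalty parameter yields an unscaled $\varepsilon$-KKT point, or an approximate stationary point of the constraint violation, in $O(\varepsilon^{-2})$ iterations without a constraint qualification.

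## 1 Introduction

**Statement of the problem.** Consider

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad \Psi(x)=0,\quad x\in\Omega, \tag{1}$$

where $f$ is convex, $\Omega$ is compact and convex, and $\Psi$ takes values in $\mathbb R^n$ and has a Lipschitz Jacobian. We write $|\cdot|$ for the $\ell_1$-norm and $\|\cdot\|$ for the Euclidean norm. The exact penalty form of (1), with parameter $\beta>0$, is

$$F^\star:=\min_{x\in\Omega}\big\{F(x):=f(x)+\beta|\Psi(x)|\big\}. \tag{2}$$

The Gauss-Newton (GN), or prox-linear, algorithm linearizes $\Psi$, adds a proximal term with weight in $[L_{\min},M]$, and solves the resulting convex problem. The main theorem of Mezghani, Tran-Dinh, Necoara and Papavasiliou [1, Theorem 2.1] bounds its gradient mapping $G_M$ by

$$\min_{0\le k\le K}\|G_M(x^k)\|^2\le \frac{2M^2}{L_{\min}(K+1)}\,\big[F(x^0)-F^\star\big]. \tag{3}$$

It also gives convergence of the iterates when they have finitely many limit points. We determine how much smoothness is needed for this algorithm to beat (3), and by how much it then does so.

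**Convergence rates of the Gauss-Newton algorithm.** Bounds of the type (3), equivalent to $O(\varepsilon^{-2})$ iterations for accuracy $\varepsilon$, appear in [2, 3, 4]. The exponent two is attained by steepest descent on an unbounded domain [5]. It is also optimal when the dimension may grow with $1/\varepsilon$, both for smooth minimization [6] and for GN-type methods [7]. These results do not determine the rate of the algorithm on a compact set in a given dimension, which is the setting of (1).

The closest positive result is due to Pauwels [8]. For definable data with $\Psi\in C^2$, he proved that bounded GN trajectories have finite length. This implies the rate $o(1/K^2)$ on each such instance, with constants that depend on the instance through a Kurdyka-Łojasiewicz (KL) inequality. Josz [9] bounded the length of gradient descent trajectories of a fixed definable function uniformly over bounded sets of starting points. Length bounds that are uniform in the function are known for smooth gradient flows in continuous time [10]. General $C^r$ functions need not satisfy a KL inequality, and even their gradient flows can fail to converge [11].

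Other algorithms beat the exponent two in fixed dimension for smooth objectives on a cube [12, 13, 14, 15]. They evaluate the objective on grids or at random points away from the descent path, and they can need fewer evaluations than the bounds below. Our results concern the unmodified GN iteration on the nonsmooth problem (2).

**Contributions.**

(i) Under the assumptions of [1], we replace the gap in (3) by a quantity that counts only almost critical values of $F$ (Theorem 2.1(a)).

(ii) For $\Psi\in C^r$ and definable $f$ and $\Omega$, we prove that at most $O(\varepsilon^{-p})$ iterates have $\|G_M(x^k)\|>\varepsilon$, where

$$p:=\min\Big\{2,\ 1+\frac{s-1}{r-1}\Big\}. \tag{4}$$

Here $s=d$, or $s=d-n$ for regular problems (Theorem 2.1(b)). No KL inequality is used. For every $r$ and $s$ the exponent $p$ is sharp for this algorithm (Theorem 2.2).

(iii) For a definable family of problems, we bound the length of all trajectories uniformly over the family and over $\beta$. This gives a non-asymptotic $O(1/K^2)$ rate (Theorem 2.1(c)).

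(iv) The analysis of the algorithm with penalty updates is left open in [1]. For definable data, uniformity in $\beta$ gives $O(\varepsilon^{-2})$ iterations for the doubling rule, with an unscaled KKT residual and no constraint qualification (Theorem 2.3). For general smooth data, the first-order bounds for comparable stopping tests are $O(\varepsilon^{-5})$ for an exact penalty method with unbounded parameters [3] and $O(\varepsilon^{-3})$ for a two-phase method [16].

The faster rates need more regularity than [1] assumes, and Theorem 2.2 shows that some additional assumption is necessary. Our constants depend on the dimension and are not explicit.

Several ingredients come from earlier work. That a short GN step lies near an almost critical point is known from [4, 17]. Estimating almost critical values through Taylor polynomials is Yomdin's method for smooth maps [18]. Curves through points of least slope were used in [10, 19, 20]. Our lower bound is modeled on Whitney's function that is nonconstant on an arc of critical points [21, 22], and uses a Peano-type curve with gaps.

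**Content.** Section 2 states the algorithm and proves the upper and lower bounds. Section 3 applies them to optimal power flow. The appendix constructs the worst-case function.

## 2 Convergence Rates of the Gauss-Newton Algorithm

### 2.1 Exact penalized formulation and assumptions

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, and $\Omega$ is nonempty, compact and convex with diameter at most $D$. The map $\Psi$ is $C^1$ near $\Omega$, and its Jacobian $\Psi'(x)\in\mathbb R^{n\times d}$ is $L_\Psi$-Lipschitz on $\Omega$, where $L_\Psi>0$. Let $\mathcal N_\Omega$ be the outward normal cone, and let $L_f$ bound the norms of the subgradients of $f$ on $\Omega$. We measure criticality by

$$\omega(x):=\min\big\{\|u+\beta\Psi'(x)^\top y\| \;:\; u\in\partial f(x)+\mathcal N_\Omega(x),\ \ y\in\partial|\cdot|(\Psi(x))\big\}.$$

This function is lower semicontinuous on $\Omega$, because convex subdifferentials have closed graphs and $y$ is bounded. Its zeros are the stationary points of (2). A feasible stationary point is a KKT point of (1), with multiplier $\beta y$. Given $x^0\in\Omega$, put

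$$\mathcal L:=\{x\in\Omega:F(x)\le F(x^0)\}.$$

We fix an o-minimal structure over the real field and call its sets and maps *definable* [23]. The semialgebraic sets form one such structure. The structure $\mathbb R_{\rm an}$ also contains the restrictions of analytic functions to compact boxes.

A *definable family of problems* is a collection $(f_a,\Omega_a,\Psi_a)$ that satisfies the assumptions above and is definable jointly in the parameter $a$ and in $x$. An example is the collection of all problems described by a given number of polynomials of given degree, with arbitrary coefficients. We use two standard facts [23, Chapters 1, 3, 6 and 7].

- **(O1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(O2)** For each definable family of maps from subsets of $\mathbb R$ to $\mathbb R^m$, there is an integer $N$ with the following property. The domain of every member splits into at most $N$ points and open intervals, and on each of these intervals every coordinate is $C^1$ and monotone.

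The following conditions are imposed only where stated. Here $r\ge2$ is an integer.

- **(S$_r$)** $f$ and $\Omega$ are definable, $\Psi$ is $C^{r-1}$ near $\Omega$, and its derivative of order $r-1$ is $\Lambda$-Lipschitz on $\Omega$.
- **(R)** There is $\mu>0$ such that every $x\in\mathcal L$ with $\omega(x)\le\mu$ satisfies $\Psi(x)=0$ and $\Psi'(x)\Psi'(x)^\top\succeq\mu^2I$.

Condition (S$_r$) does not require $\Psi$ to be definable. Condition (R) follows from an extended Mangasarian-Fromovitz condition when $\beta$ is large. Indeed, suppose that $\|\Psi'(x)^\top y+w\|\ge\mu\|y\|$ for all $x\in\mathcal L$, $w\in\mathcal N_\Omega(x)$ and $y\in\mathbb R^n$, and that $\beta>1+L_f/\mu$. Taking $w=0$ gives the matrix inequality. At an infeasible point every admissible $y$ has $\|y\|\ge1$, so $\omega(x)\ge\beta\mu-L_f>\mu$.

### 2.2 The Gauss-Newton scheme

For $x\in\Omega$ and $L>0$, define

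$$\mathcal Q_L(z;x):=f(z)+\beta|\Psi(x)+\Psi'(x)(z-x)|+\tfrac L2\|z-x\|^2,$$

$$V_L(x):=\arg\min_{z\in\Omega}\mathcal Q_L(z;x),\qquad G_L(x):=L\,(x-V_L(x)).$$

Fix $M\ge\sqrt n\,\beta L_\Psi$. This is the constant written $\beta L_\Psi$ in [1]; the factor $\sqrt n$ converts the Euclidean norm to the $\ell_1$-norm. Taylor's formula gives

$$F(z)\le\mathcal Q_M(z;x)\le F(z)+M\|z-x\|^2\qquad(x,z\in\Omega). \tag{5}$$

**Algorithm 1** (the GN algorithm of [1], with $\beta$ fixed)

1. Choose $x^0\in\Omega$ and $L_{\min}\in(0,M]$.
2. For $k=0,1,\dots$, choose any $L_k\in[L_{\min},M]$ with $F(V_{L_k}(x^k))\le\mathcal Q_{L_k}(V_{L_k}(x^k);x^k)$, and set $x^{k+1}:=V_{L_k}(x^k)$.

By (5), the choice $L_k=M$ is always admissible. We write

$$\kappa:=M/L_{\min},\qquad g_k:=M\|x^{k+1}-x^k\|\le MD.$$

**Lemma 2.1.** *The following statements hold for every $k$.*

(a) $\|G_M(x^k)\|\le g_k$ *and* $F(x^k)-F(x^{k+1})\ge g_k^2/(2\kappa M)$.

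(b) $F(x^{k+1})\le F(z)+M\|z-x^k\|^2$ *for all $z\in\Omega$.*

(c) *There is $\hat x^k\in\mathcal L$ such that*

$$\|\hat x^k-x^k\|\le\sqrt2\,g_k/M,\qquad \omega(\hat x^k)\le6g_k,\qquad |F(\hat x^k)-F(x^{k+1})|\le2g_k^2/M.$$

*Proof.* Write $x=x^k$, $x^+=x^{k+1}$ and $L=L_k$.

(a) If $L=M$, the first claim is an equality. Otherwise, add the inequalities $\mathcal Q_L(x^+;x)\le\mathcal Q_L(V_M(x);x)$ and $\mathcal Q_M(V_M(x);x)\le\mathcal Q_M(x^+;x)$. This gives $\|V_M(x)-x\|\le\|x^+-x\|$. For the second claim, strong convexity and the acceptance test give

$$F(x)=\mathcal Q_L(x;x)\ge\mathcal Q_L(x^+;x)+\tfrac L2\|x^+-x\|^2\ge F(x^+)+\tfrac{L_{\min}}2\|x^+-x\|^2.$$

(b) We have $F(x^+)\le\mathcal Q_L(x^+;x)\le\mathcal Q_L(z;x)\le\mathcal Q_M(z;x)$. Now apply (5).

(c) Let $\hat x$ minimize $F+2M\|\cdot-x\|^2$ on $\Omega$. Comparison with $x$ shows that $\hat x\in\mathcal L$. Part (b) and comparison with $x^+$ give

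$$F(x^+)+M\|\hat x-x\|^2\le F(\hat x)+2M\|\hat x-x\|^2\le F(x^+)+2g_k^2/M.$$

This proves the first and third bounds. The first-order optimality condition at $\hat x$ gives $\omega(\hat x)\le4M\|\hat x-x\|\le6g_k$. ∎

### 2.3 Global convergence analysis

Define the set of almost critical values and the *critical gap* by

$$\Sigma(\varepsilon):=\{F(x):x\in\mathcal L,\ \omega(x)\le\varepsilon\},$$

$$\Delta(\varepsilon):=\operatorname{meas}\big\{t\in[F^\star,F(x^0)]:\operatorname{dist}(t,\Sigma(6\varepsilon))\le3\varepsilon^2/M\big\},$$

where meas is Lebesgue measure. Clearly $\Delta(\varepsilon)\le F(x^0)-F^\star$.

We will bound $\Delta(\varepsilon)$ by replacing $\Psi$ with a Taylor polynomial $P$ on small cubes. This replacement moves the kinks of the penalty, so an almost critical point of $F$ need not be almost critical for $f+\beta|P|$. We therefore keep the Taylor remainder as an independent variable $e$.

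Let $(f,\Omega,P)$ be a problem, let $B$ be a closed axis-parallel cube of side $\delta$ that meets $\Omega$, and let $\eta\ge0$. On $X:=(\Omega\cap B)\times[-\eta,\eta]^n$ define

$$H(x,e):=f(x)+\beta|P(x)+e|,$$

$$\omega_P(x,e):=\min\big\{\|u+\beta P'(x)^\top y\| \;:\; u\in\partial f(x)+\mathcal N_\Omega(x),\ \ y\in\partial|\cdot|(P(x)+e)\big\}.$$

For $t\in H(X)$, put

$$\sigma(t):=\min\{\omega_P(x,e):(x,e)\in X,\ H(x,e)=t\}.$$

The minimum is attained, since $X$ is compact, $H$ is continuous and $\omega_P$ is lower semicontinuous.

**Lemma 2.2.** *For every definable family of problems $(f,\Omega,P)$ there is an integer $N$ such that the following hold for all members and all $\beta$, $B$ and $\eta$.*

(a) *For each $\tau\ge0$, the set $\{t:\sigma(t)\le\tau\}$ is a union of at most $N$ possibly degenerate intervals. Its measure is at most $N(d\tau\delta+2n\beta\eta)$.*

(b) *If $\eta=0$, then $\int_{H(X)}dt/\sigma(t)\le Nd\delta$.*

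*Proof.* Regard $\beta$, $B$ and $\eta$ as further parameters of the family. By (O1), we can select a minimizer $(x(t),e(t))$ in the definition of $\sigma(t)$, definably in $t$ and in all parameters. Apply (O2) to the maps $t\mapsto(x(t),e(t),\sigma(t))$. Each coordinate is monotone on each of at most $N$ pieces, so

$$\int|x'(t)|\,dt\le Nd\delta,\qquad\int|e'(t)|\,dt\le2Nn\eta. \tag{6}$$

Fix $t$ in an open piece, and let $u,y$ attain $\omega_P(x(t),e(t))$. For $\bar t$ near $t$, convexity of $f$, $\Omega$ and $|\cdot|$ gives

$$\begin{aligned}\bar t-t&=H(x(\bar t),e(\bar t))-H(x(t),e(t))\\&\ge u^\top\big(x(\bar t)-x(t)\big)+\beta y^\top\big(P(x(\bar t))+e(\bar t)-P(x(t))-e(t)\big).\end{aligned}$$

The two sides are differentiable in $\bar t$ and agree at $\bar t=t$. Their derivatives therefore agree there. Since $\|y\|_\infty\le1$,

$$1=\big(u+\beta P'(x(t))^\top y\big)^\top x'(t)+\beta y^\top e'(t)\le\sigma(t)\,|x'(t)|+\beta\,|e'(t)|. \tag{7}$$

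Integrating (7) over $\{\sigma\le\tau\}$ and using (6) gives the measure bound in (a). This set meets each piece in at most one interval, because $\sigma$ is monotone there. If $\eta=0$, then (7) reads $1/\sigma(t)\le|x'(t)|$, and (b) follows from (6). ∎

We can now state the main result.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 1.*

(a) *For every $\varepsilon>0$,*

$$\sum_{k:\ g_k\le\varepsilon}g_k^2\ \le\ \frac{2M^2}{L_{\min}}\,\Delta(\varepsilon). \tag{8}$$

(b) *Assume* (S$_r$). *Let $s=d$, or let $s=d-n$ if $n<d$ and* (R) *holds. Define $p$ by (4). Then for every $\varepsilon>0$, at most $C\varepsilon^{-p}$ indices $k$ satisfy $g_k>\varepsilon$. In particular, if $r>s$,*

$$\min_{0\le k\le K}\|G_M(x^k)\|^2\le\Big(\frac{C}{K+1}\Big)^{\frac{2(r-1)}{r+s-2}}. \tag{9}$$

*The constant $C$ depends only on $f,\Omega,n,r,\beta,M,L_{\min},\Lambda$, and on $\mu$ when $s=d-n$.*

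(c) *For every definable family of problems there is a constant $C_0$, depending only on the family, such that*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C_0\kappa D,\qquad\min_{0\le k\le K}\|G_M(x^k)\|^2\le\Big(\frac{C_0\kappa MD}{K+1}\Big)^2 \tag{10}$$

*for all members, all $\beta$ and all $x^0$. The whole sequence converges to a stationary point of (2). If this point is feasible, it is a KKT point of (1).*

*Proof.* (a) By Lemma 2.1(a), the open intervals

$$I_k:=\Big(F(x^{k+1}),\ F(x^{k+1})+\frac{g_k^2}{2\kappa M}\Big)$$

are pairwise disjoint and lie in $[F^\star,F(x^0)]$. Suppose that $g_k\le\varepsilon$. By Lemma 2.1(c), $F(\hat x^k)\in\Sigma(6\varepsilon)$, and every point of $I_k$ is within $3\varepsilon^2/M$ of $F(\hat x^k)$. The total length of these intervals is therefore at most $\Delta(\varepsilon)$, which is (8).

(b) In this part, $C$ denotes constants with the stated dependence. Let $n(\varepsilon)$ be the number of indices with $g_k>\varepsilon$. Lemma 2.1(b) gives $F(x^1)-F^\star\le MD^2$. Hence, by Lemma 2.1(a),

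$$n(\varepsilon)\le1+2\kappa M^2D^2/\varepsilon^2,\qquad\text{and}\qquad n(\varepsilon)=0\ \text{ for }\varepsilon\ge MD. \tag{11}$$

This proves the claim when $p=2$, so assume $r>s$. If $s=d$, set $Z:=\Omega$ and $\varepsilon_0:=1$. If $s=d-n$, set

$$Z:=\{x\in\mathcal L:\omega(x)\le\mu\},\qquad\varepsilon_0:=\min\{1,\mu/6\}.$$

*Step 1: for $0<\delta\le1$, the set $Z$ is covered by at most $C\delta^{-s}$ cubes of side $\delta$.* This is clear when $s=d$. In the other case, take $z\in Z$ and two points $x,\bar x\in Z$ within distance $\mu/(2L_\Psi)$ of $z$. Since $\Psi(x)=\Psi(\bar x)=0$, integration along the segment between them gives

$$\|\Psi'(z)(\bar x-x)\|\le\tfrac\mu2\|\bar x-x\|.$$

By (R), the component of $\bar x-x$ orthogonal to $\ker\Psi'(z)$ has norm at most $\frac12\|\bar x-x\|$. Thus projection onto this $s$-dimensional kernel shrinks distances in this part of $Z$ by a factor of at most two. This part of $Z$ therefore contains at most $C\delta^{-s}$ points that are $\delta/2$-separated. At most $C$ such parts cover $Z$, and the claim follows.

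*Step 2: $\Delta(\varepsilon)\le C\varepsilon^{2-p}$ for $\varepsilon\le\varepsilon_0$.* Put $\delta:=\varepsilon^{1/(r-1)}$, so that $\varepsilon\le\delta\le1$. Let $B$ be a cube of the covering that meets $\Omega$. Let $P$ be the Taylor polynomial of $\Psi$ of degree $r-1$ at a point of $\Omega\cap B$. On this convex set,

$$\|\Psi-P\|_\infty\le\eta:=C\varepsilon\delta,\qquad\|\Psi'-P'\|\le C\varepsilon.$$

Suppose that $x\in\mathcal L\cap B$ and $\omega(x)\le6\varepsilon$, and put $e:=\Psi(x)-P(x)$. Then $(x,e)\in X$ and $H(x,e)=F(x)$. The pairs $(u,y)$ admissible in $\omega(x)$ and in $\omega_P(x,e)$ are the same. Hence $\omega_P(x,e)\le C\varepsilon$, and so $\sigma(F(x))\le C\varepsilon$.

Apply Lemma 2.2(a) to the family in which $f$ and $\Omega$ are fixed and $P$ ranges over all polynomial maps of degree at most $r-1$. It shows that the values $F(x)$ just considered lie in at most $N$ intervals of total length at most $C\varepsilon\delta$. Enlarging each interval by $3\varepsilon^2/M$ on both sides preserves a bound of this form, because $\varepsilon\le\delta$. Every $x\in\mathcal L$ with $\omega(x)\le6\varepsilon$ lies in $Z$. Summing over the cubes gives

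$$\Delta(\varepsilon)\le C\varepsilon\delta^{1-s}=C\varepsilon^{2-p}.$$

*Step 3: counting the iterations.* Let $\varepsilon_j:=2^{-j}\varepsilon_0$. By (8) and Step 2, the number of indices with $\varepsilon_j/2<g_k\le\varepsilon_j$ is at most

$$8\kappa M\Delta(\varepsilon_j)/\varepsilon_j^2\le C\varepsilon_j^{-p}.$$

Sum this geometric series over the $j$ with $\varepsilon_j>\varepsilon$, and use (11) for the indices with $g_k>\varepsilon_0$. We obtain $n(\varepsilon)\le C\varepsilon^{-p}$ for all $\varepsilon>0$. If $\varepsilon<\min_{k\le K}g_k$, then $K+1\le C\varepsilon^{-p}$. Together with Lemma 2.1(a), this proves (9).

(c) Apply Lemma 2.2 with $P=\Psi$, $\eta=0$ and a cube $B\supseteq\Omega$ of side $D$. Since $\Sigma(6\varepsilon)\subseteq\{\sigma\le6\varepsilon\}$,

$$\Delta(\varepsilon)\le\operatorname{meas}\{\sigma\le6\varepsilon\}+6N\varepsilon^2/M.$$

Now let $\varepsilon_j:=2^{-j}MD$. If $\varepsilon_j/2<g_k\le\varepsilon_j$, then $g_k\le2g_k^2/\varepsilon_j$. Therefore (8) and Lemma 2.2(b) give

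$$\begin{aligned}\sum_kg_k&\le4\kappa M\sum_{j\ge0}\frac{\Delta(\varepsilon_j)}{\varepsilon_j}\le4\kappa M\Big(\int\sum_{j:\ 6\varepsilon_j\ge\sigma(t)}\frac1{\varepsilon_j}\,dt+12ND\Big)\\&\le4\kappa M\Big(\int\frac{12\,dt}{\sigma(t)}+12ND\Big)\le48N(d+1)\,\kappa MD.\end{aligned}$$

This proves (10) with $C_0:=48N(d+1)$. In particular $x^k$ converges to some $x^*$. By Lemma 2.1(c), $\hat x^k\to x^*$ and $\omega(\hat x^k)\to0$. Lower semicontinuity gives $\omega(x^*)=0$. ∎

Taking $\varepsilon=MD$ in (8) recovers (3) with the same constant. If $\Psi$ is $C^\infty$ and $f,\Omega$ are definable, then (9) gives the rate $O(K^{-2+\gamma})$ for every $\gamma>0$, whether or not the iterates converge.

The order of (10) is sharp already for linear data. Take $f(x)=\varepsilon x_1$, $\Psi=0$, $\Omega=[-1,1]^d$, $x^0=0$ and $L_k=M$. The first $\lfloor M/\varepsilon\rfloor$ iterates then have $\|G_M(x^k)\|=\varepsilon$.

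### 2.4 Sharpness of the global rate

For integers $r\ge2$ and $s\ge1$, with $p$ as in (4), put

$$K_{r,s}(\varepsilon):=\begin{cases}\varepsilon^{-p},&r\ne s,\\ \varepsilon^{-2}\big/\log^s(1/\varepsilon),&r=s.\end{cases}$$

The next lemma is proved in Appendix A.

**Lemma 2.3.** *Given $r$, $s$ and $\alpha,\bar\lambda>0$, there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $\varphi\in C^{r-1}(\mathbb R^s)$ and $v^0\in\mathbb R^s$ such that:*

(a) *$|\varphi|$, $\|\nabla\varphi\|$, and the Lipschitz constants of $\nabla\varphi$ and of the derivative of order $r-1$ are at most $\alpha$;*

(b) *every sequence $v^{k+1}=v^k-\lambda_k\nabla\varphi(v^k)$ with $0\le\lambda_k\le\bar\lambda$ satisfies $v^k\in[-\frac12,\frac12]^s$ and $\|\nabla\varphi(v^k)\|>2\varepsilon$ for all $k\le cK_{r,s}(\varepsilon)$.*

**Theorem 2.2.** *Fix $r\ge2$, $d,n\ge1$ and $s\in\{d,d-n\}$ with $s\ge1$. Let $\Omega=[-1,1]^d$, $\beta=2$, $M=1$ and $L_{\min}\in(0,1]$. There are a linear function $f$ and a constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $x^0$ and $\Psi$, satisfying $\sqrt n\,\beta L_\Psi\le M$ and* (S$_r$) *with $\Lambda\le1$, such that every run of Algorithm 1 has*

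$$\|G_M(x^k)\|>\varepsilon\qquad\text{for all }k\le cK_{r,s}(\varepsilon).$$

*If $s=d-n$, then $x^0$ is feasible and* (R) *holds with $\mu=\frac12$.*

*Proof.* Take $\varphi$ and $v^0$ from Lemma 2.3 with $\alpha:=L_{\min}/(8\sqrt n)$ and $\bar\lambda:=2/L_{\min}$. Part (a) of that lemma gives the required smoothness bounds for both instances below. Let $v\in[-\frac12,\frac12]^s$, $q:=\nabla\varphi(v)$ and $L\in[L_{\min},1]$. Since $\bar\lambda\|q\|\le\frac14$, the point $v-\lambda q$ lies in $(-1,1)^s$ whenever $0\le\lambda\le\bar\lambda$.

*The case $s=d$.* Set $f:=0$, $\Psi:=(1+\varphi,0,\dots,0)$ and $x^0:=v^0$. At the point $v-2q/L$, the linearization of $\Psi_1$ equals $1+\varphi(v)-2\|q\|^2/L>0$. Hence this point satisfies the optimality condition of the subproblem, and $V_L(v)=v-2q/L$. By induction, the iterates have the form in Lemma 2.3(b), and $G_M(x^k)=2\nabla\varphi(x^k)$.

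*The case $s=d-n$.* Write $x=(v,t)\in\mathbb R^s\times\mathbb R^n$, and set

$$f(x):=t_1,\qquad\Psi(x):=(t_1-\varphi(v),t_2,\dots,t_n),\qquad x^0:=(v^0,\varphi(v^0),0,\dots,0).$$

Clearly $\Psi'\Psi'^\top\succeq I$. Suppose that $\Psi_j(x)\ne0$. The $t_j$-coordinate of any vector in the definition of $\omega(x)$ is

$$\mathbf 1_{j=1}+2\operatorname{sign}\Psi_j(x)+w_j.$$

The normal component $w_j$ vanishes unless $t_j=\pm1$, in which case $w_j\Psi_j(x)\ge0$. Thus $\omega(x)\ge1$, and (R) holds.

Consider a point $x=(v,t_1,0,\dots,0)$ with $|t_1|\le\frac14$. Define

$$\nu:=\frac{1+L(\varphi(v)-t_1)}{1+\|q\|^2}\in[\tfrac12,2],\qquad v^+:=v-\frac\nu Lq,\qquad t_1^+:=t_1+\frac{\nu-1}L.$$

A direct calculation gives $t_1^+=\varphi(v)-\nu\|q\|^2/L$. Hence $|t_1^+|\le\frac14$, and the linearized constraints vanish at $x^+:=(v^+,t_1^+,0,\dots,0)$. The optimality condition of the subproblem holds at $x^+$ with the subgradient $y=(-\nu/2,0,\dots,0)$. Therefore $V_L(x)=x^+$.

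By induction, the components $v^k$ have the form in Lemma 2.3(b). The same calculation with $L=1$ gives $\|G_M(x^k)\|\ge\frac12\|\nabla\varphi(v^k)\|>\varepsilon$. ∎

For $r\ne s$, Theorems 2.1(b) and 2.2 match up to a constant factor. For $r=s$, they match up to a power of the logarithm. Thus the worst-case exponent of Algorithm 1 is better than that of (3) exactly when $r>s$.

### 2.5 Updating the penalty parameter

Without a constraint qualification, no fixed $\beta$ need make the penalty exact. We analyze a version of the doubling rule used in the experiments of [1]. Fix $\varepsilon\in(0,1]$, $M_1\ge\sqrt nL_\Psi$ and $\kappa\ge1$.

**Algorithm 2** (the GN algorithm with penalty doubling)

1. Choose a point of $\Omega$ and set $\beta:=1$.
2. Run Algorithm 1 from the current point, with $M=\beta M_1$ and $L_{\min}=M/\kappa$, until $g_k\le\varepsilon$. Let $x:=x^{k+1}$ be the new current point.
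3. If $|\Psi(x)|\le\varepsilon$ or $\beta\ge1/\varepsilon$, return $x$. Otherwise double $\beta$ and go to Step 2.

**Theorem 2.3.** *For a problem in a definable family, Algorithm 2 stops after at most*

$$4C_0\kappa M_1D\,\varepsilon^{-2}+\log_2(1/\varepsilon)+2$$

*GN iterations in total. Its output $x$ satisfies one of the following.*

(a) *$|\Psi(x)|\le\varepsilon$, and for some $\lambda\in\mathbb R^n$,*

$$\operatorname{dist}\big(0,\ \partial f(x)+\Psi'(x)^\top\lambda+\mathcal N_\Omega(x)\big)\le2\varepsilon.$$

(b) *$|\Psi(x)|>\varepsilon$, and some $\hat x\in\Omega$ with $\|\hat x-x\|\le3\varepsilon^2/M_1$ satisfies*

$$\operatorname{dist}\big(0,\ \Psi'(\hat x)^\top\partial|\cdot|(\Psi(\hat x))+\mathcal N_\Omega(\hat x)\big)\le(L_f+6)\varepsilon.$$

*Proof.* By (10), the stage with parameter $\beta$ takes at most $1+C_0\kappa\beta M_1D/\varepsilon$ iterations, with the same $C_0$ in every stage. There are at most $\log_2(1/\varepsilon)+2$ stages, and their parameters sum to at most $4/\varepsilon$. This proves the iteration bound.

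The optimality condition of the last subproblem gives $u\in\partial f(x)+\mathcal N_\Omega(x)$ and $y$ with $\|y\|_\infty\le1$ such that

$$u+\beta\Psi'(x^k)^\top y=L_k(x^k-x).$$

Consequently,

$$\|u+\beta\Psi'(x)^\top y\|\le(L_k+\sqrt n\,\beta L_\Psi)\|x-x^k\|\le2g_k\le2\varepsilon.$$

If $|\Psi(x)|\le\varepsilon$, this proves (a) with $\lambda=\beta y$.

Otherwise $\beta\ge1/\varepsilon$. The point $\hat x^k$ of Lemma 2.1(c) is within $3\varepsilon/M\le3\varepsilon^2/M_1$ of $x$, and $\omega(\hat x^k)\le6\varepsilon$. Remove the subgradient of $f$ from the vector attaining $\omega(\hat x^k)$ and divide by $\beta$. The result has norm at most $(L_f+6\varepsilon)/\beta$, which proves (b). ∎

Here $\beta$ may grow like $1/\varepsilon$. A finite-length theorem whose constant depends on $\beta$ would therefore not give this bound, even for one fixed problem.

## 3 A Case Study: The Optimal Power Flow Problem

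The formulation of alternating current optimal power flow in [1, Section 3] has a convex quadratic cost. Its set $\Omega$ is described by linear and convex quadratic constraints, which keep every angle difference along a line in $(-\pi/2,\pi/2)$. Each line $(i,j)$ contributes two components to $\Psi$:

$$c_{ij}^2+s_{ij}^2-c_{ii}c_{jj},\qquad\sin(\theta_i-\theta_j)\,c_{ij}+\cos(\theta_i-\theta_j)\,s_{ij}.$$

To make $\Omega$ compact, we fix a reference angle in each connected component of the network. We also add the bounds $|c_{ij}|,|s_{ij}|\le\overline V_i\overline V_j$, where $\overline V_i$ is the upper voltage limit. These bounds hold at every feasible point.

**Proposition 3.1.** *For this problem, (10) and Theorem 2.3 hold with a constant $C_0$ that depends only on the numbers of buses, lines and generators.*

*Proof.* Only the restrictions of sine and cosine to $[-\pi,\pi]$ are needed, and these are definable in $\mathbb R_{\rm an}$. For a fixed network, the admittances, demands, costs and limits enter the problem polynomially. All instances on that network therefore form one definable family. There are finitely many networks with the given numbers of buses, lines and generators. ∎

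The numerical data thus enter (10) only through $M$, $D$ and the line-search ratio $\kappa$. In particular, the bound does not deteriorate as an instance approaches a degenerate operating point. The bilinear matrix inequality problem of [1, Section 3.4] is semialgebraic, so the same conclusions apply to it once its variables are confined to a box. Since $C_0$ is not explicit, these results do not predict the iteration counts observed in [1].

## 4 Conclusion

The GN algorithm takes short steps only near almost critical values of the penalty function. Bounding the measure of these values gives the sharp iteration exponent (4) for $C^r$ constraints. It also gives a uniform $O(1/K^2)$ rate on definable families, including optimal power flow, and an $O(\varepsilon^{-2})$ bound for penalty doubling without a constraint qualification. The exact logarithmic factor at $r=s$ remains open, as does the size of $C_0$ for sparse networks.

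## Appendix A. The proof of Lemma 2.3

We use Whitney's extension theorem in the following form [24, Chapter VI, Theorem 4]. Let $\phi$ be smooth near a closed set $E\subset\mathbb R^s$. Suppose that, for all $v,\bar v\in E$ and all multi-indices $|\iota|\le r-1$,

$$|\partial^\iota\phi(v)|\le A,\qquad\Big|\partial^\iota\phi(\bar v)-\sum_{|\iota+\zeta|\le r-1}\frac{\partial^{\iota+\zeta}\phi(v)}{\zeta!}(\bar v-v)^\zeta\Big|\le A\|\bar v-v\|^{r-|\iota|}. \tag{12}$$

Then some $C^{r-1}$ function on $\mathbb R^s$ has the same derivatives as $\phi$ on $E$ up to order $r-1$. Its derivatives of orders $0,\dots,r-1$ are bounded and Lipschitz, with constants at most $C_{r,s}A$.

In Steps 1–3, the constants $C$ depend only on $r$ and $s$.

**Step 1: a long lattice path.** We claim that for each $i\ge1$ there is a nearest-neighbor path $z_0,\dots,z_\ell$ in $\mathbb Z^s\cap[0,a_i]^s$ such that

$$3^i\le\ell\le6\cdot3^i,\qquad|m-m'|\le6\,|z_m-z_{m'}|^r,\qquad a_i:=4\sum_{j=1}^i3^{j/r+(i-j)/s}. \tag{13}$$

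Start at stage zero with a single point. Suppose that the path of stage $i-1$ lies in a possibly degenerate box and joins the corner $0$ to the opposite corner. Choose the axis $l\equiv i\pmod s$, and put $b_i:=\lceil3^{i/r}\rceil$.

Place three copies of the box and its path along axis $l$, separated by gaps of length $b_i$. Reflect the middle path within its box in every coordinate other than $l$. The end of each of the first two paths now faces the start of the next. Join them by straight connectors of length $b_i$. The new path again joins $0$ to the opposite corner of a box.

Its length is $2\sum_{j\le i}3^{i-j}b_j$. Since $2\le b_j\le2\cdot3^{j/2}$, this lies between $3^i$ and $6\cdot3^i$. Stage $j$ adds $2b_j$ to one side of the box, and this contribution is later tripled $\lfloor(i-j)/s\rfloor$ times. Hence all sides are at most $a_i$.

We prove the middle inequality in (13) by induction, considering the subpath from $z_m$ to $z_{m'}$.

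- If it lies within a connector, the inequality is immediate.
- If it contains a whole connector, then $|z_m-z_{m'}|\ge b_i$, and $|m-m'|\le6\cdot3^i\le6b_i^r$.
- Otherwise it consists of a piece of one copy, with endpoints $z$ and $\bar z$, together with $t$ edges of the adjacent connectors. These edges lead away from the box of that copy, so $|z_m-z_{m'}|=|z-\bar z|+t$. Therefore $|m-m'|\le6|z-\bar z|^r+t\le6|z_m-z_{m'}|^r$.

This proves the claim. In particular, the path is self-avoiding.

**Step 2: a valley along the path.** Round every corner, inside the ball of radius $\frac14$ about it, using a congruent copy of one fixed smooth embedded arc. This gives a $C^\infty$ curve $\Gamma$ of length $\ell_\Gamma\ge\ell/2$. For $z$ near $\Gamma$, let $\rho(z):=\operatorname{dist}(z,\Gamma)^2$, and let $\theta(z)$ be the arclength coordinate of the nearest point of $\Gamma$. For $w>0$, put

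$$T:=\{z:\rho(z)\le w^2,\ \tfrac12\le\theta(z)\le\ell_\Gamma-\tfrac12\}.$$

Nonadjacent edges of the path are at distance at least one, and $\Gamma$ is assembled from finitely many shapes up to rigid motions. We can therefore fix $w\in(0,\frac1{10})$, independent of $i$, such that the following hold on the $w$-neighborhood of $T$. The functions $\rho$ and $\theta$ are smooth, their derivatives of orders $1,\dots,r$ are bounded by $C$, and

$$\tfrac12\le\|\nabla\theta\|\le2,\qquad\nabla\theta^\top\nabla\rho=0,\qquad\|\nabla\rho\|^2=4\rho.$$

Set $\Phi:=\rho-\theta$. Then $\|\nabla\Phi\|\ge\frac12$ on $T$. Comparing points of $T$ with nearby vertices of the path and using (13), we obtain

$$|\Phi(z)-\Phi(\bar z)|\le C(1+\|z-\bar z\|)^r\qquad(z,\bar z\in T). \tag{14}$$

For $z\in T$ and small $h\ge0$, let $z^+:=z-h\nabla\Phi(z)$. Taylor's formula gives

$$\rho(z^+)\le(1-4h)\rho(z)+Ch^2,\qquad\big|\theta(z^+)-\theta(z)-h\|\nabla\theta(z)\|^2\big|\le Ch^2.$$

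Hence there is $h_0\in(0,\frac1{10}]$, independent of $i$, such that

$$\rho(z^+)\le w^2,\qquad0\le\theta(z^+)-\theta(z)\le5h\qquad(0\le h\le h_0). \tag{15}$$

**Step 3: scaling and extension.** Let $0<\delta\le1/(2(a_i+1))$, so that $\delta T\subset[-\frac12,\frac12]^s$. We check (12) for $\phi(v):=\delta^r\Phi(v/\delta)$ on $E=\delta T$, with $A=C$.

The derivatives of orders $1,\dots,r-1$ are bounded by $C$. By (14), we also have $|\phi|\le C\delta^r(a_i+1)^r\le C$.

The remainder condition is invariant under this scaling, so it suffices to check it for $\Phi$ on $T$. For $\|z-\bar z\|\le w$, it follows from Taylor's formula. For $\|z-\bar z\|>w$, each term involving a derivative of positive order is at most $C\|z-\bar z\|^{r-|\iota|}$ in absolute value. The only remaining term is $\Phi(\bar z)-\Phi(z)$ when $\iota=0$, and (14) bounds it.

Extend $\phi$ to $\mathbb R^s$ and set $\varphi:=b\phi$. Choose $b>0$, depending only on $r,s,\alpha,\bar\lambda$, so small that part (a) of the lemma holds and $\bar\lambda b\le h_0$.

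**Step 4: counting the steps.** Given a small $\varepsilon$, put $\delta:=(5\varepsilon/b)^{1/(r-1)}$. Let $i$ be the largest integer with $a_i+1\le1/(2\delta)$.

If $r\ne s$, then $a_{i+1}\le C3^{i/\min\{r,s\}}$. If $r=s$, then $a_{i+1}\le Ci\,3^{i/s}$ and $i\le C\log(1/\delta)$. Maximality of $i$ therefore gives

$$3^i\ge c\,\delta^{-\min\{r,s\}}\quad(r\ne s),\qquad3^i\ge c\,\delta^{-s}\big/\log^s(1/\delta)\quad(r=s). \tag{16}$$

Let $v^0:=\delta z^0$, where $z^0\in\Gamma$ has $\theta(z^0)=1$. As long as $z^k:=v^k/\delta$ lies in $T$, it satisfies

$$z^{k+1}=z^k-h_k\nabla\Phi(z^k),\qquad h_k=\lambda_kb\,\delta^{r-2}\le h_0.$$

By (15), $z^k\in T$ for all $k\le(\ell_\Gamma-2)/(5\bar\lambda b\,\delta^{r-2})$. For these indices,

$$v^k\in[-\tfrac12,\tfrac12]^s,\qquad\|\nabla\varphi(v^k)\|\ge\tfrac12b\,\delta^{r-1}>2\varepsilon.$$

The range of indices has length at least $c\,3^i\delta^{2-r}$. Since $(r-2+\min\{r,s\})/(r-1)=p$, the bounds (16) show that this is at least $cK_{r,s}(\varepsilon)$, after decreasing $c$. This proves part (b). ∎
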